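\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrec}{n_{\mathrm{rec}}}

\title{Regime Recognition from an Inaccurate Library:\\ the Exact Separation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A library of stored prototypes is useful because recognizing a returning regime can cost far fewer samples
than estimating it again. We determine how inaccurate the library may be before this stops being true.
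Regimes are laws on $D$ symbols at pairwise total variation at least $\Delta$, and each prototype lies within
$\eps$ of its regime. Lou (2026) states that recognition is independent of $D$ whenever $\Delta>2\eps$;
classical robust tests give this for $\Delta>4\eps$. We prove that, for $0<\eps<1/3$, recognition is
\emph{dimension-free if and only if}
\[
\Delta>\Delta^*(\eps):=\min\Big\{4\eps-2\eps^2,\ \tfrac12\big(1+5\eps-\sqrt{1-6\eps+13\eps^2}\big)\Big\}.
\]
We also determine the cost across the \emph{whole transition}, up to constants. At fixed $\eps$, confidence
and library size, it is $\Theta(1)$ at a fixed distance above the curve, $\Theta(\sqrt{D/\log D})$ on it, and
$\Theta(D/\log D)$ for fixed $2\eps<\Delta<\Delta^*$. The critical window has width $(\log D/D)^{1/4}$.

Two consequences follow. (i) Below the curve, a library saves only a logarithmic factor over re-estimation,
even for a learner that never names the regime. (ii) Selection between two hypotheses with approximation
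factor $\alpha\in(1,3)$ has a sharp additive-error threshold for dimension-free sample size, namely
$(3-\alpha)^2/8$. All statements concern worst-case prototype errors.
\end{abstract}

\section{Introduction}
Lou~\cite{lou} analyzes continual learning on streams whose regimes recur. The analysis rests on a contrast:
estimating a law on $D$ symbols to accuracy $\eps$ takes $\Theta(D/\eps^2)$ samples, whereas identifying one
of $K$ known, $\Delta$-separated laws takes $O(\log K/\Delta^2)$. A library, however, holds approximations to
the laws. Lemma~3 of~\cite{lou} addresses this by asserting the cost $O(\log K/(\Delta-2\eps)^2)$ for any
prototypes with error at most $\eps<\Delta/2$. Its proof shows that the prototypes are separated and then
applies the test for known laws. That step needs the samples to come from a prototype, and they come from the
regime.

The step cannot be repaired over the stated range. When $\Delta>2\eps$ the correct prototype is the nearest
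one, but finding the nearest one can be almost as hard as learning the regime. A regime can differ from its
prototype by \emph{holes} (symbols whose mass is removed) and \emph{spikes} (a few symbols that receive the
mass). These can be arranged so that a typical sample looks the same whichever regime is active. We find the
most damaging arrangement, and a test that matches it.

\paragraph{What is proved.}
Dimension-free recognition is possible exactly above the curve $\Delta^*$ (Theorem~\ref{thm:threshold}). The
optimal test averages one explicit score per sample. At $\eps=0.1$, for example, the required separation is
$0.38$, against $0.2$ in~\cite{lou} and $0.4$ from classical tests. For $1/4\le\eps<1/3$ the classical
condition cannot be met at all, yet dimension-free recognition remains possible. Theorem~\ref{thm:rate} gives
matching upper and lower bounds on both sides of the curve and on it, including the logarithms and the
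dependence on the confidence.

\paragraph{What is NOT claimed.}
The result of~\cite{lou} for exact prototypes is unaffected, and its recognition rate is attainable when
$\eps$ is a small fraction of $\Delta$. Our lower bounds apply when an error bound is all that is known about
the prototypes. They do not apply to prototypes known to be histograms of the very regime that returns
(\S\ref{sec:scope}).

\section{Setup}\label{sec:setup}
We study one recurrence, with its starting time supplied. All laws are on $D$ symbols and logarithms are
natural. We use $\TV(p,q)=\sum_x(q_x-p_x)_+=1-\sum_x\min(p_x,q_x)$.

\begin{definition}[Recognition from an inaccurate library]\label{def:rec}
An \emph{$(\eps,\Delta)$-instance} consists of at most $K$ regimes $\theta_j$ with
$\TV(\theta_i,\theta_j)\ge\Delta$ for $i\ne j$, prototypes $q_j$ with $\TV(q_j,\theta_j)\le\eps$, and an
active index. A recognizer, possibly randomized, knows the parameters and the prototypes and receives $n$
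i.i.d.\ samples from the active regime. We write $\nrec$ for the least $n$ at which some recognizer returns the
active index with probability at least $1-\delta$ on every instance.
\end{definition}

\begin{definition}[The threshold curve]\label{def:curve}
For $0<\eps<1/3$, define $\rho\in(0,1)$, $v\in[1/3,1/2]$ and $\Delta^*$ by
\[
v=\min\Big\{\frac12,\ \frac1{3-\rho-\rho^2}\Big\},\qquad \eps=v(1-\rho),\qquad \Delta^*(\eps)=(3+\rho)\,\eps .
\]
\end{definition}
Both $(1-\rho)/2$ and $(1-\rho)/(3-\rho-\rho^2)$ decrease strictly on $[0,1]$. Hence $\rho$ is unique and
decreases in $\eps$, and inverting the two functions gives the formula in the abstract. The branches meet at
$\rho+\rho^2=1$, that is, at $\eps=(3-\sqrt5)/4$. We also write
\[
\gamma=\Delta^*(\eps)-\Delta,\qquad k=\log\frac1\delta,\qquad \ell=\log\frac Dk,\qquad
D_*=\frac D\ell,\qquad \gamma_0=\Big(\frac k{D_*}\Big)^{1/4}.
\]
Thus $\gamma$ is the amount by which the separation falls short of the curve.

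\paragraph{Standing conditions.} Theorem~\ref{thm:rate} uses the three conditions below. Its constants,
including the small constant $c_0$, depend only on $\eps$ and $\eta$.
\begin{center}
\footnotesize
\begin{tabular}{cll}
\hline
 & Condition & Role \\
\hline
(B1) & $0<\eps<1/3$ and $2\eps+\eta\le\Delta\le1$, with $\eta>0$ & the active index is identifiable \\
(B2) & $K\ge2$ and $\delta\le1/(50K)$ & makes $k\asymp\log(K/\delta)$ \\
(B3) & $k\le c_0D$ & makes $\ell$ large and $\gamma_0$ small \\
\hline
\end{tabular}
\end{center}

\section{The testing primitive}\label{sec:test}
It suffices to compare two prototypes $q,q'$ at a time. Fix parameters
\[
0<\rho<1,\qquad B_0:=\frac1{1+(1-\rho)^2}\le B\le1,\qquad A=1+2B\rho,\qquad \kappa=A-B\rho^2 .
\]
Note that $B>\rho$ and $1\le\kappa\le1+B\le2$. At a symbol $x$, let $z=\min(q_x,q_x')/\max(q_x,q'_x)$, with
$0/0=1$. Give the prototype with the smaller value the weight $B(z-\rho^2)_+$, and give the other
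$\kappa-B(z-\rho^2)_+$. Ties are broken arbitrarily, once for the pair. Call the weights $u_x$ (for $q$) and
$u'_x$ (for $q'$). Set
\[
\psi_x=\min\big\{Aq_x,\ \min(q_x,Bq'_x)+u_xq_x\big\},\qquad
\Lambda(p)=\frac12\sum_x\big[(u_x-u'_x)p_x-\psi_x+\psi'_x\big].
\]
Here and below, a prime on a derived object denotes its mirror image, with the two prototypes exchanged. The
exchange reverses the sign of $\Lambda$. Also, $\Lambda(p)$ is the mean under $p$ of a known score whose range
has length at most $2$.

\begin{lemma}[Certificate]\label{lem:cert}
Let $V=\{x:q_x<\rho q'_x\}$ and
\[
S(p)=\sum_{x\notin V}(p_x-q_x)_++\sum_{x\in V}\min\{(p_x-q_x)_+,\ q'_x\}.
\]
With $c_1=\min\{B-\rho,\ B\rho(1-\rho)\}$, all laws $p,\theta'$ satisfy
\begin{equation}\label{eq:cert}
\Lambda(p)\ge\TV(p,\theta')-A\,\TV(p,q)-B\,\TV(\theta',q')-(1-\kappa/2)+c_1S(p).
\end{equation}
Take $\rho$ from Definition~\ref{def:curve}, with $B=1$ if $\rho+\rho^2\ge1$ and $B=B_0$ otherwise. If $p$ is
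the active regime of an $(\eps,\Delta)$-instance, $q$ its prototype and $q'$ another prototype, then
\begin{equation}\label{eq:stab}
\Lambda(p)+\gamma\ \ge\ c_1S(p)+\big(\eps-\TV(p,q)\big)\ \ge\ 0 .
\end{equation}
\end{lemma}
Above the curve, \eqref{eq:stab} gives the sign of $\Lambda$ a margin. Near the curve, it describes every
regime that makes $\Lambda$ small: such a regime moves almost $\eps$ of mass into $V$, onto symbols where
$q'$ can match almost none of it.

\section{The hard library}\label{sec:hard}
Fix $0<\rho<1$ and $1/3\le v\le1/2$, and put $\eps_1=v(1-\rho)$. Take four groups of
$d=\lfloor(D-2)/4\rfloor$ symbols, a common symbol $0$ and a spare symbol $*$. For a small offset
$\Gamma\ge0$, spread the following masses uniformly within each group.
\begin{center}
\footnotesize
\begin{tabular}{lcccccc}
\hline
 & $G_1$ & $G_2$ & $G_1'$ & $G_2'$ & $0$ & $*$\\
\hline
$q$  & $v$ & $\eps_1+v\Gamma$ & $v(\rho-\Gamma)$ & $0$ & $1-2v$ & $0$\\
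$q'$ & $v(\rho-\Gamma)$ & $0$ & $v$ & $\eps_1+v\Gamma$ & $1-2v$ & $0$\\
\hline
\end{tabular}
\end{center}
Given a small $g>0$, form a random vector $w$ from $q$, independently across symbols. Each symbol of $G_1$
\emph{survives} with probability $\rho$ and is otherwise set to $0$. Each symbol of $G'_2$ becomes a
\emph{spike} of mass $\eps_1/(gd)$ with probability $g$. Let $w'$ be the mirror image. When $\Gamma=0$ we have
$\E w=\E w'$, which defeats every linear score. The next lemma also hides repeated symbols, at a cost of
$O(g)$ in distance.

\begin{lemma}[Moment repair]\label{lem:repair}
Let $0<g\le1$, let $m\ge1$ be an integer, and put $T=4m^2/g^2$. Let $\mu,\mu'$ be laws on $[0,1/g]$ with the
same mean, which is at most $1$. There are $\zeta\in[0,\min(1,2g)]$ and laws $\chi,\chi'$ on $[0,T]$, with
$\zeta\int t\,d\chi\le2g$ and $\zeta\int t\,d\chi'\le2g$, for which the following holds. If
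$\lambda\le g^2/(60m)$, the mixtures of $\Poi(\lambda t)$ over $t\sim(1-\zeta)\mu+\zeta\chi$ and over
$t\sim(1-\zeta)\mu'+\zeta\chi'$ are within total variation $5\lambda e^{-m}$.
\end{lemma}

For each symbol in the four groups, apply the lemma with $m=\lceil\ell\rceil$ to the laws of $d\,w_x$ and
$d\,w'_x$ at $\Gamma=0$. Use the resulting $\zeta,\chi,\chi'$ for every $\Gamma$: independently with
probability $\zeta$, replace $d\,w_x$ by a draw from $\chi$. Call the resulting vector $\tilde w$ and set
$p=\tilde w/\|\tilde w\|_1$ (any law if $\tilde w=0$). Define $\tilde w'$ and $p'$ from $w'$ and $\chi'$ in the
same way.

\begin{proposition}[Separated but indistinguishable]\label{prop:hard}
There is $c>0$, depending only on a lower bound for $\rho(1-\rho)$, with the following property. Suppose
$\delta\le1/100$, $k\le cD$, $\gamma_0\le g\le c$ and $0\le\Gamma\le c$. Then there is an event $\mathcal E$
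determined by $(w,\tilde w)$, with mirror image $\mathcal E'$, such that:
\begin{enumerate}
\item[(a)] On $\mathcal E$, we have $\|p-w\|_1\le65g$ and $\TV(p,q)\le\eps_1+66g$. Moreover, for each
$0\le b\le v\rho^2+1-2v$, some law $\theta'$ satisfies
\[
\TV(\theta',q')\le b,\qquad \TV(p,\theta')\ge(2+\rho)\eps_1+b+v\Gamma-68g .
\]
The mirror statement holds on $\mathcal E'$.
\item[(b)] Every test with $n\le c\min\{g^2D_*,\,k/\Gamma^2\}$ samples has
\[
\Pr[\mathcal E,\ \text{it answers $q'$ on samples from $p$}]
+\Pr[\mathcal E',\ \text{it answers $q$ on samples from $p'$}]\ge27\delta .
\]
\end{enumerate}
\end{proposition}
The parameter $b$ is the error in the prototype of the \emph{inactive} regime. That regime is never sampled, so
its error is spent only on creating separation. The two branches of $\Delta^*$ come from the two constraints
$v\le1/2$ and $\eps\le v\rho^2+1-2v$.

\section{The threshold and its tightness}\label{sec:main}
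\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $0<\eps<1/3$. If $\Delta>\Delta^*(\eps)$, then for all $D$, $K$ and $\delta$,
\[
\nrec\le\Big\lceil\frac{2\log(K/\delta)}{(\Delta-\Delta^*(\eps))^2}\Big\rceil .
\]
If $\Delta\le\Delta^*(\eps)$, then $\nrec\to\infty$ as $D\to\infty$, already for $K=2$ and $\delta=1/100$.
\end{theorem}

\begin{theorem}[Cost across the transition]\label{thm:rate}
Under \emph{(B1)--(B3)},
\[
\nrec\asymp
\begin{cases}
k/\gamma^2, & \gamma\le-\gamma_0\quad\text{(above the curve)},\\[2pt]
\sqrt{kD/\log(D/k)}, & |\gamma|\le\gamma_0\quad\text{(critical window)},\\[2pt]
\gamma^2D/\log(D/k), & \gamma\ge\gamma_0\quad\text{(below the curve)}.
\end{cases}
\]
The lower bounds use only two regimes.
\end{theorem}

The exponents have a simple reading. If the linear score is inconclusive at resolution $g$, then the active
regime must expose itself in another way, at worst through spikes of mass about $1/(gD)$. The rival regime can
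spend only $O(g)$ of mass on imitating the resulting collisions, so it needs spikes of mass about $1/(g^2D)$.
Those become visible after about $g^2D_*$ samples. Resolving the linear score takes $k/g^2$ samples, and the
two costs balance at $g=\gamma_0$. The following estimator is what gains the logarithm in $D_*$.

\begin{lemma}[Cosines of $\sqrt{p_x}$ are estimable]\label{lem:cos}
Let $N_x\sim\Poi(np_x)$ be independent, for $x$ in a set $X$ of symbols. Suppose
\[
f_x(t)=\int_0^t\sum_i a_{xi}\cos\big(2\omega_{xi}\sqrt{nr}\big)\,dr,\qquad \sum_i|a_{xi}|e^{\omega_{xi}^2}\le H,
\]
with finite sums and $H\ge1$. There is an estimator $\hat F$ of $F=\sum_{x\in X}f_x(p_x)$ such that, for each
$0<s\le1$ and $y>0$, with probability at least $1-2e^{-y}$,
\[
|\hat F-F|\le s\Sigma+\frac{32H^2y}{sn},\qquad \Sigma=\sum_{x\in X}p_x .
\]
If $\sum_ia_{xi}=0$ for all $x$, one may take $\Sigma=\sum_{x\in X}\min(p_x,np_x^2)$.
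\end{lemma}

\section{Consequences: recovery and selection}\label{sec:cons}
A learner might hope to avoid recognition by blending prototypes or correcting them online. Below the curve
this does not change the order of the cost.

\begin{corollary}[The library saves only a logarithm]\label{cor:recover}
Fix $0<\eps<1/3$ and $2\eps<\Delta<\Delta^*(\eps)$, and let $K=2$. Outputting some law within total variation
$\eps$ of the active regime, with probability $9/10$ on every instance, takes $\Theta(D/\log D)$ samples.
\end{corollary}

The same certificate and library apply with no promise on the sampled law.

\begin{corollary}[The additive price of a factor below $3$]\label{cor:select}
Fix $1<\alpha<3$ and $\beta>0$, and put $\beta^*=(3-\alpha)^2/8$. Given $q,q'$ and samples from an arbitrary
law $p$, we want $\hat q\in\{q,q'\}$ such that, with probability $9/10$,
\[
\TV(p,\hat q)\le\alpha\min\{\TV(p,q),\TV(p,q')\}+\beta .
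\]
If $\beta>\beta^*$, then $O((\beta-\beta^*)^{-2})$ samples suffice for every $D$. If $\beta<\beta^*$, then
$\Omega(D/\log D)$ samples are necessary.
\end{corollary}

\section{Related work and differentiation}\label{sec:related}
The closest earlier work is on hypothesis selection. The Scheff\'e--Yatracos method selects a hypothesis within
a factor $3$ of the best~\cite{yatracos,dl}. In our setting it succeeds when $\Delta-\eps>3\eps$. Huber's
robust test~\cite{huber} gives the same condition, because it needs the $\eps$-balls around the prototypes to
be disjoint. Like Huber's, our score is a clipped function of the likelihood ratio. It differs in using the
separation of the \emph{regimes}, so it also works when those balls overlap.

Bousquet, Kane and Moran~\cite{bkm}, adapting an argument of Chan et al.~\cite{cdss}, showed that no factor
below $3$ is achievable with arbitrarily small additive error and dimension-free sample size. Aamand et
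al.~\cite{aacs} corrected and extended that proof. These constructions approach the factor $3$ as the error
tends to zero, and their birthday arguments give lower bounds of order $\sqrt D$. We take the idea of holes and
spikes from them. The four-group library, its optimality at every $\eps$, and the rates in
Theorem~\ref{thm:rate} are, to our knowledge, new. Recent work on selection~\cite{kst,zou} improves the
running time at the known optimal factors.

\begin{center}
\footnotesize
\begin{tabular}{lll}
\hline
Source & Dimension-free recognition & Lower bound growing with $D$ \\
\hline
Lou~\cite{lou}, Lemma 3 & asserted for $\Delta>2\eps$ & none \\
Robust tests~\cite{huber,yatracos} & $\Delta>4\eps$ & none \\
Selection~\cite{bkm,aacs} & not studied & order $\sqrt D$ for selection below factor $3$ \\
This work & exactly when $\Delta>\Delta^*(\eps)$ & tight: $\sqrt{D/\log D}$ on the curve, $D/\log D$ below \\
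\hline
\end{tabular}
\end{center}

The rate $D/\log D$ is familiar from distance estimation and tolerant testing~\cite{vv,jhw,cjkl}. At constant
confidence and a fixed distance below the curve, our upper bound already follows from~\cite{vv,jhw}. Their
lower bounds do not locate our threshold, since estimating a distance stays hard where recognition is easy.
Unbiased estimation of trigonometric approximants and moment matching by duality go back to Lepski, Nemirovski
and Spokoiny~\cite{lns}. Our comparison of Poisson mixtures follows Wu and Yang~\cite{wy}, and the symbol
splitting is due to Diakonikolas and Kane~\cite{dk}.

\section{Threats and scope}\label{sec:scope}
\begin{remark}[Interior support and sequential tests do not help]
Lou assumes a positive floor $p_{\min}$ on the probabilities and allows sequential tests. Mixing all laws with
the uniform law at weight $\xi$ gives $p_{\min}\ge\xi/D$, multiplies all distances by $1-\xi$, and can be
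simulated on samples. So for fixed $\Delta<\Delta^*$ the bound $\Omega(D/\log D)$ holds with
$p_{\min}=\Theta(1/D)$. A sequential test with error $1/200$ and mean stopping time at most $n$ can be stopped
at $200n$ samples with error $1/100$. The lower bounds at constant confidence therefore cover it too.
\end{remark}
\begin{remark}[Worst-case errors]
Definition~\ref{def:rec} uses the error model of \cite[Lemma~3]{lou}. It is the relevant model when a regime
may drift by $\eps$ between visits, or when a prototype comes with only an accuracy guarantee. A histogram of
the unchanged regime has random errors, which a test can exploit. That is likelihood-free hypothesis
testing~\cite{gp}, and our lower bounds do not apply to it.
\end{remark}
\begin{remark}[Remaining boundaries]
The constants in Theorem~\ref{thm:rate} depend on $\eps$, so it does not describe $\eps\to0$ jointly with $D$.
Condition (B2) excludes constant $\delta$ with growing $K$. For $\eps\ge1/3$, no $\Delta<1$ gives
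dimension-free recognition, because $\Delta^*(\eps)\to1$ as $\eps\uparrow1/3$. Finally,
Corollary~\ref{cor:recover} concerns the output at a prescribed time. The recovery time of~\cite{lou} is a
first-passage time, which cycling through the prototypes makes at most $K$ without using any data.
\end{remark}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
In the first two steps we fix a symbol and drop its subscript.

\emph{Step 1: $\psi+\psi'\ge\kappa(q+q')$.}
This is trivial if $q=q'=0$. Otherwise, by symmetry and homogeneity, take $q=1$, $q'=z\le1$ and
$u'=B(z-\rho^2)_+$. If $z\le\rho^2$, then $\psi=\kappa+Bz$ and $\psi'=z$, and the claim follows from
$\kappa\le1+B$.

If $z>\rho^2$, then $u=A-Bz$ and $\psi=A$. When $\psi'=Az$, the claim follows from $A\ge\kappa$. Otherwise
$\psi'=\min(z,B)+Bz(z-\rho^2)$, and
\[
\psi+\psi'-\kappa(1+z)=B(z-\rho)^2-(z-B)_+ .
\]
It remains to check that $B(1+(z-\rho)^2)\ge z$, and it suffices to do so for $B=B_0$. The function
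$B_0(1+(z-\rho)^2)-z$ vanishes at $z=1$. For $z\le1$ its derivative is at most $2B_0(1-\rho)-1\le0$, so it is
nonnegative there.

\emph{Step 2: a pointwise bound.}
Since $B\le1$, we have $\min(p,\theta')+B(q'-\theta')_+\ge\min(p,Bq')$. Put
\[
f(p)=\min(p,Bq')+A(q-p)_++up .
\]
This function is concave on $[0,q]$, so there $f\ge\min\{f(0),f(q)\}=\psi$. For $p>q$,
\[
f(p)-f(q)=u(p-q)+\min(p,Bq')-\min(q,Bq').
\]
Outside $V$, either $u\ge A-B\ge2B\rho$, or $u=B(z-\rho^2)$ with $z\ge\rho$. In both cases the difference is at
least $c_1(p-q)$. On $V$ it is at least $\min(p-q,Bq'-q)\ge(B-\rho)\min(p-q,q')$.

\emph{Step 3: summation.}
Summing Step 2 and then using Step 1 gives
\begin{align*}
1-\TV(p,\theta')+B\,\TV(\theta',q')+A\,\TV(p,q)+\sum_xu_xp_x
&\ge\sum_x\psi_x+c_1S(p)\\
&\ge\kappa+\frac12\sum_x(\psi_x-\psi'_x)+c_1S(p).
\end{align*}
Since $\sum_xu_xp_x=\kappa/2+\frac12\sum_x(u_x-u'_x)p_x$, this is \eqref{eq:cert}.

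\emph{Step 4: the constant.}
As $A\ge1$, \eqref{eq:stab} follows once we show $1-\kappa/2+(A+B)\eps=(3+\rho)\eps$. If $\rho+\rho^2\ge1$,
then $1-\kappa/2=(1-\rho)^2/2=(1-\rho)\eps$ and $A+B=2+2\rho$, as required. Otherwise $1/B=2-2\rho+\rho^2$, so
$\kappa=2B$ and $A+B=B(3+\rho^2)$. Also
\[
1-B=B(1-\rho)^2=B(1-\rho)(3-\rho-\rho^2)\eps=B(3-4\rho+\rho^3)\eps .
\]
The sum is $B(6-4\rho+\rho^2+\rho^3)\eps=(3+\rho)\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Let $R$ be a polynomial of degree less than $m$, and write $\|\cdot\|_I$ for the supremum norm on $I$. The
Markov brothers' inequality gives
\[
\|dR/dt\|_{[0,T]}\le(2m^2/T)\|R\|_{[0,T]}=(g^2/2)\|R\|_{[0,T]}.
\]
In particular $\|R\|_{[0,T]}\le2\|R\|_{[1,T]}$. The means of $\mu,\mu'$ agree and their second moments are at
most $1/g$. Hence
\[
\Big|\int tR(t)\,d(\mu-\mu')\Big|=\Big|\int t\big(R(t)-R(0)\big)\,d(\mu-\mu')\Big|\le2g\|R\|_{[1,T]} .
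\]
By the Hahn--Banach and Riesz theorems, this functional of $R$ is integration against a signed measure $\nu_0$
on $[1,T]$ with $|\nu_0|([1,T])\le2g$. Let $\nu$ be $t^{-1}\nu_0$ plus the atom at $0$ that makes the total
mass zero. Then $\nu$ and $\mu-\mu'$ have the same moments of orders $0,\dots,m$. The positive and negative
parts $\nu_\pm$ have a common mass $a\le2g$, and $\int t\,d|\nu|\le2g$.

Set $\zeta=a/(1+a)$, $\chi=\nu_-/a$ and $\chi'=\nu_+/a$, choosing $\chi,\chi'$ arbitrarily if $a=0$. The
repaired laws are $(\mu+\nu_-)/(1+a)$ and $(\mu'+\nu_+)/(1+a)$. Their first $m$ moments agree, and their $j$th
moments lie in $[0,3T^{j-1}]$.

Let $\sigma$ be the right shift on $\ell_1(\mathbb N)$ and $e_0$ the unit mass at $0$. Then
$\Poi(\lambda t)=\sum_j\frac{(\lambda t)^j}{j!}(\sigma-I)^je_0$ and $\|\sigma-I\|\le2$. The total variation
between the mixtures is therefore at most
\[
\frac12\sum_{j>m}\frac{(2\lambda)^j}{j!}\,3T^{j-1}\le3\lambda\sum_{i\ge m}\Big(\frac{2e\lambda T}m\Big)^i
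\le3\lambda\sum_{i\ge m}e^{-i}\le5\lambda e^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\mathcal E$ be the event that the fraction of survivors in $G_1$ is within $g$ of $\rho$, the fraction of
spikes in $G'_2$ is within $g^2$ of $g$, and $\|w-\tilde w\|_1\le32g$. The quantity $d\|w-\tilde w\|_1$ is a
sum of $4d$ independent variables in $[0,T]$, each with mean at most $4g$. Chernoff bounds give
\[
\Pr[\mathcal E^c]\le2e^{-2g^2d}+2e^{-g^3d/3}+e^{-16gd/(3T)}\le5e^{-g^3d/(3m^2)}\le\delta .
\]
The last step holds for small $c$, because $g\ge\gamma_0$ implies $g^3D\ge ke^{\ell/4}$, and
$\ell\ge\log(1/c)$. The same bound holds for $\mathcal E'$.

\emph{Part (a).}
On $\mathcal E$ we have $|\|w\|_1-1|\le g$. So $\|p-\tilde w\|_1=|\|\tilde w\|_1-1|\le33g$, and
$\|p-w\|_1\le65g$. Since $\sum_x(q_x-w_x)_+\le\eps_1+g$, we get $\TV(p,q)\le\eps_1+66g$.

The survivors and the symbol $0$ together have $q'$-mass $a\le v\rho^2+1-2v+g$. Form $\theta'$ from $q'$ by
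moving mass $\min(a,b)$ from these symbols to $*$. Consider $\sum_x\min(w_x,\theta'_x)$. These symbols
contribute at most $(a-b)_+$. The group $G'_1$ contributes $v(\rho-\Gamma)$, the spikes contribute at most
$2g$, and the other symbols contribute nothing. Thus
\[
\sum_x\min(w_x,\theta'_x)\le v\rho^2+1-2v-b+v\rho-v\Gamma+3g=1-(2+\rho)\eps_1-b-v\Gamma+3g .
\]
Replacing $w$ by $p$ adds at most $65g$.

\emph{Part (b).}
Since $g^2D_*\ge k/g^2$, the permitted sample size is at least $k/c$. We may therefore assume $n\ge4k$.
Observe counts $N_x\sim\Poi(4n\tilde w_x)$ under the first hypothesis and $N_x\sim\Poi(4n\tilde w'_x)$ under the
second. After averaging over the random vector, the counts are independent under each hypothesis. Put
$\lambda=4n/d$, so that $\lambda\le g^2/(60m)$ for small $c$.

Write $h^2(P,Q)=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2\le2\TV(P,Q)$, and let $h_x$ be the distance between the two laws
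of $N_x$. It vanishes outside the four groups. At $\Gamma=0$, Lemma~\ref{lem:repair} gives
$h_x^2\le10\lambda e^{-m}$.

The offset affects each symbol under only one hypothesis. There it moves a constant value of $d\,w_x$ or
$d\,w'_x$, either $v\rho$ or $v(1-\rho)$, by $v\Gamma$. We use joint convexity of $h^2$, the bound
$h^2(\Poi(s),\Poi(t))\le(\sqrt s-\sqrt t)^2$, and the triangle inequality for $h$. They give
\[
h_x^2\le20\lambda e^{-m}+\frac{2\lambda\Gamma^2}{\rho(1-\rho)}\le\frac k{80d},
\]
because $ne^{-m}\le cDe^{-\ell}=ck$ and $n\Gamma^2\le ck$. The Hellinger affinity of the two experiments is
thus $\prod_x(1-h_x^2/2)\ge e^{-k/20}$. By Le Cam's inequality, the two error probabilities of any test sum to
at least half the squared affinity. This is at least $\frac12\delta^{1/10}\ge31\delta$.

Given $\tilde w$ and the total count, the counted symbols in random order are i.i.d.\ from $p$. On $\mathcal E$
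the total is Poisson with mean at least $2n$, so it is below $n$ with probability at most $e^{-n/4}\le\delta$.
Run the given test on the first $n$ symbols. Under each hypothesis, discarding a short sample and the failure of
$\mathcal E$ or $\mathcal E'$ removes at most $2\delta$. This leaves $27\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For each pair of prototypes, evaluate $\Lambda$ at the empirical law and let its sign choose the winner.
Output an index that wins all its comparisons, if there is one. By \eqref{eq:stab} and Hoeffding's inequality,
the active index fails to win a given comparison with probability at most $e^{-n\gamma^2/2}$. A union bound over
its rivals gives the first claim. The second follows from Theorem~\ref{thm:rate} at $\Delta=\Delta^*$, since
decreasing $\Delta$ only adds instances.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cos}]
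With $(N)_j$ the falling factorial, define the polynomial
\[
h_N(\omega)=\sum_{j=0}^N\frac{(-4\omega^2)^j(N)_j}{(2j)!}.
\]
For $N\sim\Poi(\lambda)$ we have $\E(N)_j=\lambda^j$, so $\E h_N(\omega)=\cos(2\omega\sqrt\lambda)$. Write dots
for derivatives in $\omega$. Comparing coefficients gives Hermite's equation
$\ddot h_N-2\omega\dot h_N+4Nh_N=0$. For $N\ge1$ and $\omega\ge0$, the function $Q=h_N^2+\dot h_N^2/(4N)$
satisfies $Q(0)=1$ and $\dot Q=\omega\dot h_N^2/N\le4\omega Q$. Hence $|h_N(\omega)|\le e^{\omega^2}$. This also
holds for $h_0=1$.

Put $G_x(N)=\sum_{j<N}\sum_ia_{xi}h_j(\omega_{xi})$ and $\hat F=\frac1n\sum_xG_x(N_x)$. Each $G_x$ is
$H$-Lipschitz. The estimator is unbiased, because $G_x(0)=0$ and
$\frac d{d\lambda}\E G_x(N)=\E[G_x(N+1)-G_x(N)]$.

Let $\bar N$ be an independent copy of $N$, and let $|t|\le1/H$. Jensen's inequality and symmetry give
\[
\E e^{t(G_x(N)-\E G_x(N))}\le\E\cosh\big(t(G_x(N)-G_x(\bar N))\big)
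\le\E\cosh\big(tH(N-\bar N)\big)\le e^{2t^2H^2\lambda}.
\]
Now suppose $\sum_ia_{xi}=0$ and $\lambda\le1$. Then $G_x(0)=G_x(1)$, so the difference vanishes unless
$\max(N,\bar N)\ge2$. Using $\cosh(ar)-1\le a^2e^{|r|}$ for $|a|\le1$, the second expression is at most
\[
1+2t^2H^2\sum_{j\ge2}\frac{(e\lambda)^j}{j!}\le e^{32t^2H^2\lambda^2}.
\]
For either choice of $\Sigma$ we obtain $\log\E e^{tn(\hat F-F)}\le32t^2H^2n\Sigma$. Chernoff's bound with
$t=\pm s/(32H^2)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, upper bounds]
The case $\gamma\le-\gamma_0$ is the first claim of Theorem~\ref{thm:threshold}. For the others, it suffices to
give a pairwise test that errs with probability at most $50e^{-2k}\le\delta/K$ when one of its two prototypes
is the correct one. Say that this is $q$, and that the active regime is $p$. We ignore rounding of sample sizes.
A sample of size $\Poi(n)$ can be simulated from $2n$ samples except with probability $e^{-n/3}$, which is at
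most $e^{-2k}$ for the values of $n$ below.

First split each symbol $x$ into $1+\lfloor D(q_x+q'_x)\rfloor$ equally likely copies. This preserves all total
variation distances and can be simulated on samples. We may thus assume that there are at most $3D$ symbols and
that $q_x,q'_x\le1/D$. Let $M$ be a large constant, fixed in Step 2. The constant $c_0$ is chosen last.

\emph{Step 1: the test for $\gamma\le1/M$.}
Put $g=\max(\gamma,\gamma_0)\le1/M$ and
\[
\tau=\frac1{Mg^2D},\qquad \varphi(t)=\int_0^t\sin^2\sqrt{r/\tau}\,dr .
\]
The function $\varphi$ is nondecreasing and $1$-Lipschitz. For an absolute constant $0<c_2\le1$,
\[
c_2\min(t,t^2/\tau)\le\varphi(t)\le t^2/\tau .
\]
Indeed, $\varphi(t)/\min(t,t^2/\tau)$ is a positive continuous function of $t/\tau$ with limit $1/2$ at both
ends. Let $a=\eps/(24D)$ and $V_0=\{x\in V:q'_x\le a\}$, so that $q'(V_0)\le\eps/8$. Define
\[
\Phi=\sum_{x\in V}\varphi(p_x)+\big(p(V_0)-q'(V_0)\big)_+ ,
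\]
and let $\Phi'$ be its mirror image, evaluated at the same $p$. The test uses estimates satisfying
\begin{equation}\label{eq:acc}
|\hat\Lambda-\Lambda(p)|\le g,\qquad|\hat\Phi-\Phi|\le\Phi/2+2g,\qquad|\hat\Phi'-\Phi'|\le\Phi'/2+2g .
\end{equation}
If $|\hat\Lambda|>2g$, it follows the sign of $\hat\Lambda$. Otherwise it answers $q$ if $\hat\Phi>\hat\Phi'$,
and $q'$ if not.

\emph{Step 2: correctness given \eqref{eq:acc}.}
By \eqref{eq:stab} we have $\hat\Lambda\ge-2g$, so the first stage does not err. If the second stage is
reached, then $\Lambda(p)\le3g$. With $C_1=4/c_1$, \eqref{eq:stab} then gives
\[
S(p)\le C_1g,\qquad\TV(p,q)\ge\eps-4g .
\]
Since $V'$ is disjoint from $V$,
\[
\Phi'\le\sum_x\varphi(q_x)+2S(p)\le Mg^2+2C_1g\le(1+2C_1)g .
\]

Next we bound $\Phi$ from below. Put $y_x=(p_x-q_x)_+$ and $b=a\eps/(8C_1g)$. For large $M$ we have
$\sum_{x\in V}y_x\ge\eps-(4+C_1)g\ge\eps/2$ and $b\ge a$. If $p(V_0)\ge\eps/4$, then
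$\Phi\ge\eps/8\ge\eps Mg/8$.

Otherwise $\sum_{V\setminus V_0}y_x\ge\eps/4$. A symbol of $V\setminus V_0$ with $y_x\le b$ has
$y_x\le(b/a)\min(y_x,q'_x)$. Such symbols therefore contribute at most $(b/a)S(p)\le\eps/8$ to this sum. The
remaining symbols have $p_x>b$ and total $p$-mass at least $\eps/8$. Hence
\[
\Phi\ge\frac{c_2\eps}8\min\Big(1,\frac b\tau\Big),\qquad\frac b\tau=\frac{\eps^2Mg}{192\,C_1}.
\]
In both cases $\Phi\ge c_3Mg$, where $c_3>0$ does not depend on $M$. Fix $M$ so large that also
$c_3M/2-2>\frac32(1+2C_1)+2$. Then \eqref{eq:acc} implies $\hat\Phi>\hat\Phi'$.

\emph{Step 3: achieving \eqref{eq:acc}.}
Take $n=C_2g^2D_*$, where $C_2\ge16M$ is large. Since $g\ge\gamma_0$, we have $n\ge C_2k/g^2$. By Hoeffding's
inequality, $n$ samples estimate each of $\Lambda(p)$, $p(V_0)$ and $p(V'_0)$ within $g$, except with
probability $2e^{-2k}$.

For $F=\sum_{x\in V}\varphi(p_x)$, the integrand is $\frac12-\frac12\cos(2\omega\sqrt{nr})$ with
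$\omega^2=1/(n\tau)=M\ell/C_2$. For small $c_0$ we have $1\le\omega^2\le\ell/16$. So Lemma~\ref{lem:cos} applies
with $H=e^{\ell/16}$ and $\Sigma=\sum_{x\in V}\min(p_x,np_x^2)\le F/c_2$. With $s=c_2/2$ and $y=2k$, it gives
\[
|\hat F-F|\le\frac F2+\frac{128\,e^{\ell/8}k}{c_2n}.
\]
Now $ng/k\ge C_2(D_*/k)^{1/4}=C_2(e^\ell/\ell)^{1/4}\ge C_2e^{\ell/8}$. The last term is thus at most $g$ for
large $C_2$. The same holds on $V'$. This proves $\nrec=O(\max(\gamma,\gamma_0)^2D_*)$ for $\gamma\le1/M$, and
$\gamma_0^2D_*=\sqrt{kD_*}$.

\emph{Step 4: $\gamma>1/M$.}
We need a test with $O(D_*)$ samples. Since $\TV(p,q')-\TV(p,q)\ge\Delta-2\eps\ge\eta$, it suffices to estimate
$\sum_x\min(p_x,q_x)$ and its mirror image within $\eta/3$.

Put $\xi=\eta/100$. Let $I_x$ be the $2\pi$-periodic extension of the indicator of $|y|\le\xi\sqrt{Dq_x}$. Let
$P_x$ be its Fej\'er mean of degree $J$, with $J$ so large that $\int_{-\pi}^{\pi}|P_x-I_x|\le\xi^3$. One
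$J=J(\xi)$ works for all $x$, because translating $I_x$ by $h$ changes it by at most $2|h|$ in $L^1$. Define
\[
f_x(t)=\int_0^tP_x\big(\xi\sqrt{Dr}\big)\,dr=\frac2{D\xi^2}\int_0^YyP_x(y)\,dy,\qquad Y=\xi\sqrt{Dt}.
\]
Replacing $P_x$ by $I_x$ changes this by at most $2\xi Y(1+Y)/D\le\xi/D+3\xi^3t$. The central interval of $I_x$
contributes exactly $\min(t,q_x)$. At most $Y/\pi$ other intervals meet $[0,Y]$, each of length at most $2\xi$,
and together they contribute at most $4\xi t/\pi$. So $|f_x(t)-\min(t,q_x)|\le2\xi t+\xi/D$, and the total bias
is at most $5\xi$.

Take $n=C_3D_*$ with $C_3\ge J^2$. Lemma~\ref{lem:cos} applies with $H=(2J+1)e^{\ell/4}$ and $\Sigma\le1$. Here
$H^2k/n=(2J+1)^2\ell e^{-\ell/2}/C_3\le(2J+1)^2/C_3$. With $s=\xi$, $y=2k$ and $C_3$ large, the random error is
at most $2\xi$. The total error is at most $7\xi<\eta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, lower bounds]
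Use Proposition~\ref{prop:hard} with $\eps_1=\eps-66g$, and with the $(\rho,v)$ that
Definition~\ref{def:curve} assigns to $\eps_1$. One constant $c\le\eps/132$ works for all
$\eps_1\in[\eps/2,\eps]$. We may take $b=\eps_1$, since $v(3-\rho-\rho^2)\le1$. As $\rho$ decreases in $\eps$,
we have $\Delta^*(\eps_1)\ge\Delta^*(\eps)-264g$. On $\mathcal E$, the regimes $p,\theta'$ are therefore within
$\eps$ of $q,q'$, and
\[
\TV(p,\theta')\ge\Delta^*(\eps)+\Gamma/3-332g .
\]
They form an $(\eps,\Delta)$-instance whenever $332g-\Gamma/3\le\gamma$, and the same holds on $\mathcal E'$.
A valid recognizer would make the sum in part (b) at most $2\delta$. Hence
\[
\nrec\ge c\min\{g^2D_*,\ k/\Gamma^2\}.
\]

If $\gamma\ge332\gamma_0$, take $\Gamma=0$ and $g=\min(\gamma/332,c)$. This gives $\nrec=\Omega(\gamma^2D_*)$.

If $-c/6\le\gamma<332\gamma_0$, take $g=\gamma_0$ and $\Gamma=3(332\gamma_0-\gamma)$, which is at most $c$ for
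small $c_0$. Since $\gamma_0^2D_*=k/\gamma_0^2=\sqrt{kD_*}$, this gives
$\nrec=\Omega(k/\max(\gamma_0,|\gamma|)^2)$. That is the claimed order throughout this range.

If $\gamma<-c/6$, we need only $\nrec=\Omega(k)$. Let the prototypes be the point masses at symbols $1$ and
$2$. Let the active regime move mass $\eps$ to symbol $3$, and let the inactive regime equal its prototype. The
regimes are at distance $1$. Under either active index, all $n$ samples equal $3$ with probability $\eps^n$. So
$\delta\ge\eps^n/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recover}]
For the upper bound, output the recognized prototype. For the lower bound, use the instances of the preceding
proof with $\delta=1/100$, $\Gamma=0$ and a small constant $g$. Suppose an estimator $\hat p$ succeeds with
$n\le cg^2D_*=o(D)$ samples. We turn it into a test.

For a law $y$, put $J(y)=\E\sum_x\min(y_x,w_x)$, and define $J'$ from $w'$. Take $w,w'$ independent. Since
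$\min(y_x,w_x)+\min(y_x,w'_x)\le y_x+\min(w_x,w'_x)$,
\begin{equation}\label{eq:J}
J(y)+J'(y)\le1+(2v\rho^2+2g\eps_1+1-2v)\le2-2(1+\rho)\eps_1+2g .
\end{equation}
For fixed $y$, the sum $\sum_x\min(y_x,w_x)$ has $2d$ independent random terms in $[0,1/(gd)]$. By Hoeffding's
inequality it exceeds $J(y)+g$ with probability at most $e^{-g^4d}$.

We may assume that $\hat p$ is a function of the histogram and an independent seed. Given the seed, it takes at
most $\binom{D+n}n=e^{o(D)}$ values. A union bound gives $\sum_x\min(\hat p_x,w_x)\le J(\hat p)+g$ with
probability $1-o(1)$. If also $\mathcal E$ holds and $\TV(\hat p,p)\le\eps$, then $J(\hat p)\ge1-\eps-66g$. For
small $g$, \eqref{eq:J} now forces $J(\hat p)>J'(\hat p)$. The mirror argument applies to $p'$.

So the test comparing $J(\hat p)$ with $J'(\hat p)$ makes the sum in Proposition~\ref{prop:hard}(b) at most
$0.2+o(1)$. That sum is at least $0.27$, a contradiction.
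\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Take $\rho=(\alpha-1)/2$ and $B=1$. Then $A=\alpha$ and $1-\kappa/2=(1-\rho)^2/2=\beta^*$. If $q'$ violates the
guarantee, then $\TV(p,q')>\alpha\TV(p,q)+\beta$, and \eqref{eq:cert} with $\theta'=q'$ gives
$\Lambda(p)>\beta-\beta^*$. The mirror statement holds for $q$. By Hoeffding's inequality, the empirical sign
of $\Lambda$ succeeds with $O((\beta-\beta^*)^{-2})$ samples.

Conversely, use Proposition~\ref{prop:hard} with the same $\rho$, and with $v=1/2$, $b=\Gamma=0$ and
$\delta=1/100$. On $\mathcal E$,
\[
\TV(p,q')-\alpha\TV(p,q)\ge(2+\rho-\alpha)\eps_1-266g=\beta^*-266g .
\]
For a small constant $g$ this exceeds $\beta$. So $q$ is the only valid answer on $\mathcal E$, and $q'$ is the
only valid answer on $\mathcal E'$. A valid selector makes the sum in part (b) at most $0.2$, and therefore
needs more than $cg^2D_*$ samples.
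\end{proof}

\paragraph{Status of the proofs.}
Every theorem, lemma, proposition and corollary above is proved in full. The outside tools are the inequalities
of Hoeffding, Chernoff, Le Cam and the Markov brothers, the Hahn--Banach and Riesz theorems, and $L^1$
convergence of Fej\'er means. The curve $\Delta^*$ and the value $\beta^*$ are exact. The other numerical
constants are not optimized.

\end{document}
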